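# When is a mixed semimartingale a semimartingale?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian motion plus an independent fractional Brownian motion with Hurst parameter $H>\frac12$ is a semimartingale if and only if $H>\frac34$. Chong, Delerue and Mies found that correlating the two destroys this property. We show that with more components, correlation can also create it. A Brownian motion plus $k$ correlated fractional Brownian motions, the roughest of which has Hurst parameter $H>\frac12$, can be a semimartingale if and only if $H>\frac12+2^{-k-1}$ and $H\neq\frac34$. This follows from a necessary and sufficient criterion for mixed semimartingales with stochastic coefficients, which also gives the Lebesgue decomposition of their laws. The main tool is an extension of Shepp's condition for absolute continuity to non-Gaussian Volterra processes, whose kernels may depend arbitrarily on the past of the driving noise.

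## 1. Introduction

For a two-sided Brownian motion $B$ and $H\in(\frac12,1)$, let
$$B(H)_t=\frac1{\Gamma(H+\frac12)}\int_{-\infty}^t\bigl((t-s)^{H-\frac12}-(-s)_+^{H-\frac12}\bigr)\,dB_s\tag{1.1}$$
be the fractional Brownian motion (fBm) driven by $B$. Cheridito [5] proved that $B+B'(H)$, with $B'$ independent of $B$, is a semimartingale exactly when $H>\frac34$, and that it is then locally equivalent to $B$. Unless a filtration is named, the semimartingale property always refers to the filtration generated by the process itself.

Chong, Delerue and Mies [6] found that this result is very sensitive to dependence. If $B$ and $B'$ have correlation $\lambda>0$, the cross-covariance acts like a third, fictitious fBm with Hurst parameter $\frac12(H+\frac12)<\frac34$, and the sum is not a semimartingale for any $H$.

The variance of the fictitious fBm is proportional to $\lambda$, so it can be negative. In the two-component models of [6], there is nothing for it to cancel. We ask whether, with more components, fictitious fBms can cancel real ones, and how rough an fBm can be concealed in this way. Consider
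$$Y=\sigma B+\sum_{j=1}^k r_jB^j(H_j),\qquad \tfrac12<H_1<\dots<H_k<1,\tag{1.2}$$
where $\sigma,r_j>0$ and $(B,B^1,\dots,B^k)$ is a Brownian motion with standard, possibly correlated coordinates.

**Theorem 1.1.** *Fix $k\ge1$, $\sigma,r_1>0$ and $H_1\in(\frac12,1)$. The remaining parameters in (1.2) can be chosen so that $Y$ is a semimartingale if and only if*
$$H_1>\frac12+\frac1{2^{k+1}}\qquad\text{and}\qquad H_1\ne\frac34.\tag{1.3}$$
*Whenever $Y$ is a semimartingale, it is locally equivalent to $\sigma B$.*

The thresholds are $\frac34,\frac58,\frac9{16},\frac{17}{32},\dots$. Thus every fBm with $H>\frac12$ can be concealed by finitely many smoother ones, except at Cheridito's critical value. The simplest example is
$$B+r\,B'(H)-\frac{r^2}{2\sin(\pi H)}\,B(2H-\tfrac12),\qquad \tfrac58<H<\tfrac34,$$
with $B'$ independent of $B$. This process is locally equivalent to Brownian motion, although $B+rB'(H)$ is singular to it.

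Cancellation cannot occur among independent components, which were studied in [3, 13, 15]; see [4] for inference at $H=\frac34$. A completely correlated two-component model was shown to be singular to Brownian motion in [7]. For Gaussian processes, equivalence to Brownian motion is decided by Shepp's theorem [14], and there are general criteria for the semimartingale property [1, 11]. For constant coefficients, our criterion for equivalence could also be derived from [14].

The mixed semimartingales of [6], however, have stochastic coefficients, and the Gaussian theory does not apply to them. Our main contribution is to treat this class, with any number of components. In Section 2, we characterize the semimartingale property by finitely many quadratic identities between the coefficients (Theorem 2.1) and show that (1.3) remains sharp (Theorem 2.2). In Section 3, we state an extension of Shepp's condition to random kernels (Theorem 3.1) and use it to study what one path identifies. Sections 4–6 contain the proofs.

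We work on $[0,1]$ and do not study rates of estimation. We write $A\lesssim B$ if $A\le CB$ for a constant $C$. For a continuous process $Y$ and an event $F$, let $\mathcal L(Y;F)=\mathbb P(\{Y\in\cdot\}\cap F)$ and $\mathcal L(Y)=\mathcal L(Y;\Omega)$.

## 2. Characterization of the semimartingale property

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions, and let $W$ be an $m$-dimensional standard $\mathbb F$-Brownian motion with first coordinate $B$. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$. For $|d|<\frac12$, write
$$\mathcal I^dN_t=\frac1{\Gamma(1+d)}\int_0^t(t-s)^d\,dN_s.$$
Given $\frac12=H_0<H_1<\dots<H_k<1$, put $d_j=H_j-\frac12$ and consider the *mixed semimartingale*
$$Y_t=\int_0^ta_s\,ds+\sum_{j=0}^kZ^j_t,\qquad Z^j=\mathcal I^{d_j}N^j,\qquad N^j_t=\int_0^t\rho^j_s\cdot dW_s.\tag{2.1}$$
Its martingale component is $X=Z^0=N^0$. For $k=1$, this covers the model of [6] with $H>\frac12$, since the smooth part of the kernel used there only changes the drift.

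**Assumption (A).** The process $a$ is predictable with $\int_0^1a_s^2\,ds<\infty$ a.s. The processes $\rho^0,\dots,\rho^k$ are predictable and locally bounded.

Under (A), we use continuous versions of all processes. Define
$$G^{ij}_t=\rho^i_t\cdot\rho^j_t,\qquad \Theta^\alpha_t=\sum_{\substack{0\le i,j\le k\\ d_i+d_j=\alpha}}\cos\Bigl(\frac\pi2(d_i-d_j)\Bigr)G^{ij}_t.\tag{2.2}$$
Only finitely many $\Theta^\alpha$ are nonzero. Each one collects the real ($i=j$) and fictitious ($i\ne j$) components with Hurst parameter $\frac12(1+\alpha)$. The *cancellation event* is
$$\Omega_0=\bigl\{\Theta^\alpha_t=0\text{ for all }\alpha\in(0,\tfrac12]\text{ and a.e. }t\bigr\}.$$

Our necessary conditions use only (A). For sufficiency, we use two more assumptions.

**Assumption (R).** There is $\gamma\in[0,\frac12)$ with $\gamma>\frac32-2H_1$ such that, a.s. for all $i,j\ge1$,
$$\sup_{0<v<1}v^{-2\gamma}\int_v^1|G^{ij}_s-G^{ij}_{s-v}|^2\,ds<\infty.$$

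**Assumption (V).** The coordinates of $W$ split as $W=(B,W',U)$, where $W'$ and $U$ may be empty, and the following hold.

1. We have $\rho^0=(\sigma,0,\sigma')$ with $\inf_t\sigma_t>0$ a.s., and $\rho^0$ is predictable for the filtration generated by $\mathcal F_0$ and $U$.
2. The $U$-coordinates of $\rho^1,\dots,\rho^k$ vanish.

Assumption (R) is automatic if $H_1>\frac34$. It also holds if $\rho^1,\dots,\rho^k$ have finite $p$-variation for every $p>2$, because then $\int_v^1|G^{ij}_s-G^{ij}_{s-v}|^p\,ds=O(v)$. All $\mathbb F$-semimartingales have this property [12].

Assumption (V) allows the usual stochastic volatility models, with leverage and with rough volatility. It does not restrict how $a,\rho^1,\dots,\rho^k$ depend on the past of $W$.

**Theorem 2.1.** *Suppose that (A) holds.*

1. *If $Y$ is a semimartingale, then $\mathbb P(\Omega_0)=1$. In any case, $\mathcal L(Y;\Omega_0^c)\perp\mathcal L(X)$.*
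2. *If (R) and (V) hold, then $\mathcal L(Y;\Omega_0)\ll\mathcal L(X)$, and*
$$Y\text{ is a semimartingale}\iff\mathcal L(Y)\ll\mathcal L(X)\iff\mathbb P(\Omega_0)=1.$$
3. *Suppose that (R) holds and that $\rho^0=\sigma e_1$, where $\sigma$ is any positive continuous Itô process with locally bounded coefficients. Then the conclusions of Parts 1 and 2 hold, with the same $\Omega_0$, for $\widehat Y=\int_0^\cdot\sigma_s^{-1}dY_s$ and $B$ in place of $Y$ and $X$.*

In Part 3, the integral is the limit in probability of left-point Riemann sums. It is a function of $Y$, since $\sigma^2$ is the density of the quadratic variation of $Y$.

Next, let
$$k(H)=\Bigl\lfloor\log_2\frac1{2H-1}\Bigr\rfloor+1$$
be the smallest $k$ with $H>\frac12+2^{-k-1}$.

**Theorem 2.2.**

1. *Suppose that (A) holds and that $\rho^1$ does not vanish $d\mathbb P\otimes dt$-a.e. If $Y$ is a semimartingale, then $k\ge k(H_1)$ and $H_1\ne\frac34$.*
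2. *Let $H_1\ne\frac34$ and $k=k(H_1)$. Suppose that $a$, $\rho^0$ and $\rho^1=\rho e_2$ satisfy (A) and (V), that $\sigma$ and $\rho$ are positive continuous $\mathbb F$-semimartingales, and that $W'$ has dimension at least $k$. Then there are $H_2,\dots,H_k$ and $\rho^2,\dots,\rho^k$ for which $Y$ is a semimartingale.*

**Remark 2.3.** Assumption (V) cannot be omitted from Part 2 of Theorem 2.1. Take $k=1$, $H_1>\frac34$, $a=0$, $N^1=W^2$ and $X=\int\exp(W^2)\,dB$, where $W^2$ is the second coordinate of $W$. Then $\mathbb P(\Omega_0)=1$. But the quadratic variation of $Y$ reveals $W^2$, hence $Z^1$, hence $X$. Since $X$ remains a local martingale in the filtration of $Y$, while $Z^1$ is not a semimartingale, $Y$ is not a semimartingale. By Part 3, dividing by the volatility removes this obstruction.

## 3. Absolute continuity and identification

A *predictable kernel* is a random function $K(t,s)$ on $[0,1]^2$ that vanishes for $s\ge t$ and is jointly measurable, with the predictable $\sigma$-field for $(\omega,s)$ and the Borel $\sigma$-field for $t$. We identify kernels with integral operators and functions with multiplication operators. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$.

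Let $\sigma$ be an $\mathcal F_0$-measurable process, and let $K$ be an $\mathbb R^m$-valued predictable kernel with first coordinate $K_1$. Suppose that, for constants $\kappa\ge1$ and $\delta\in(0,\frac12)$,
$$\kappa^{-1}\le\sigma_t\le\kappa,\qquad|K(t,s)|\le\kappa(t-s)^{\delta-1}.\tag{3.1}$$
For $f\in L^2([0,1];\mathbb R^m)$, put $T_Kf(t)=\sigma_tf_1(t)+\int_0^tK(t,s)\cdot f(s)\,ds$. With $\mathbf 1_t=\mathbf 1_{[0,t]}$, define
$$Y^K_t=\int_0^1T_K^*\mathbf 1_t\cdot dW=\int_0^t\sigma_s\,dB_s+\int_0^t\Bigl(\int_s^tK(u,s)\,du\Bigr)\cdot dW_s.\tag{3.2}$$
This process has a continuous version because $\|T_K\|$ is bounded. Moreover, $T_KT_K^*=\sigma^2+R_K+R_K^*$, where
$$R_K(t,s)=\mathbf 1_{\{s<t\}}\Bigl(K_1(t,s)\sigma_s+\int_0^sK(t,u)\cdot K(s,u)\,du\Bigr).\tag{3.3}$$

If $K$ is deterministic and $\sigma=1$, Shepp's theorem [14] shows that $Y^K$ is equivalent to Brownian motion exactly when $\|R_K\|_2<\infty$. If $K$ depends on $W$, then $Y^K$ need not be Gaussian even conditionally on $K$, and $T_KT_K^*$ is not its covariance. The condition nevertheless remains sufficient, path by path.

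To state this, let $\mathcal L_0(Y;F)$ be the image of $\mathbb P(\cdot\cap F)$ under $\omega\mapsto(\omega,Y(\omega))$, as a measure on $\mathcal F_0\otimes\mathcal B(C[0,1])$.

**Theorem 3.1.** *Let $K$ and $K^\circ$ be predictable kernels satisfying (3.1), with $K^\circ$ being $\mathcal F_0$-measurable. Let $a$ be as in (A), and put $Y=\int_0^\cdot a_s\,ds+Y^K$. Then*
$$\mathcal L_0\bigl(Y;\ \|R_K-R_{K^\circ}\|_2<\infty\bigr)\ll\mathcal L_0(Y^{K^\circ}).$$

For $K^\circ=0$ and square-integrable $K$, this follows from Girsanov's theorem. In (2.1), however, $K$ is not square-integrable, and $Y-X$ generally has infinite variation.

Our proof corrects $K$ by a square-integrable kernel until $T_KT_K^*$ becomes $\mathcal F_0$-measurable. The correction is a triangular factorization of the kind used in [9, 10], and triangularity makes it predictable. We combine it with two known devices. The first is to complete the bracket of a martingale so that its terminal value is Gaussian (see, e.g., [2]). The second is to absorb a change of integrand into a drift (see [8, Lemma 2]).

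**Theorem 3.2.** *Suppose that (A) holds.*

1. *The path of $Y$ a.s. determines $\Theta^\alpha$ for all $\alpha\in(0,\frac12]$, up to null sets of times.*
2. *Let $\rho^0=\sigma e_1$ be deterministic with $\inf\sigma>0$. Let $Y^\circ$ be another process of the form (2.1), with the same $\rho^0$, no drift and bounded deterministic coefficients. Its Hurst parameters and their number may differ from those of $Y$. Suppose that both processes satisfy (R), and let $F$ be the event that $\Theta^\alpha=\Theta^{\circ,\alpha}$ a.e. for all $\alpha\in(0,\frac12]$. Then*
$$\mathcal L(Y;F)\ll\mathcal L(Y^\circ),\qquad\mathcal L(Y;F^c)\perp\mathcal L(Y^\circ).$$

In the setting of Part 2, the sums (2.2) with $\alpha\le\frac12$ are therefore the only features that can distinguish $Y$ from $Y^\circ$ with certainty. For two components, we obtain semiparametric versions of the theorems of Cheridito [5] and van Zanten [15], with no regularity assumption.

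**Corollary 3.3.** *Let $a$ be as in (A) and $d\in(0,\frac12)$. Let $N=\int\rho\cdot dW$, where $\rho$ is predictable, locally bounded and not a.e. zero. Each of the relations*
$$\mathcal L\Bigl(\int_0^\cdot a_s\,ds+B+\mathcal I^dN\Bigr)\ll\mathcal L(B),\qquad \mathcal L\Bigl(\int_0^\cdot a_s\,ds+N+\mathcal I^{-d}B\Bigr)\ll\mathcal L(\mathcal I^{-d}B)$$
*holds if and only if $d>\frac14$ and $[N,B]=0$.*

## 4. Proof of Theorems 1.1, 2.1, 2.2, 3.2 and Corollary 3.3

For $j\ge1$, let $g_j(u)=u^{d_j-1}/\Gamma(d_j)$. If $i,j\ge1$, $h>0$ and $\alpha=d_i+d_j$, the beta integral and the reflection formula give
$$\int_0^\infty g_i(h+v)g_j(v)\,dv=\pi^{-1}\Gamma(1-\alpha)\sin(\pi d_i)\,h^{\alpha-1}.$$
The right-hand side equals $g_i(h)$ for $j=0$ and vanishes for $i=0$. Furthermore,
$$\tfrac12\bigl(\sin(\pi d_i)+\sin(\pi d_j)\bigr)=\sin(\tfrac{\pi\alpha}2)\cos(\tfrac\pi2(d_i-d_j)).$$
Since $G$ is symmetric, we obtain, with $c_\alpha=\pi^{-1}\Gamma(1-\alpha)\sin(\frac{\pi\alpha}2)>0$,
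$$\sum_{i\ge1}G^{i0}_sg_i(h)+\sum_{i,j\ge1}G^{ij}_s\int_0^\infty g_i(h+v)g_j(v)\,dv=\sum_{\alpha>0}c_\alpha\Theta^\alpha_sh^{\alpha-1}.\tag{4.1}$$

**Lemma 4.1.** *For $s<t$, let*
$$R(t,s)=\sum_{i\ge1}g_i(t-s)G^{i0}_s+\sum_{i,j\ge1}\int_0^sg_i(t-u)g_j(s-u)G^{ij}_u\,du.\tag{4.2}$$
*Under (A) and (R), the function $R(t,s)-\sum_{0<\alpha\le1/2}c_\alpha\Theta^\alpha_s(t-s)^{\alpha-1}$ is a.s. square-integrable on $\{s<t\}$.*

*Proof.* Put $G=0$ at negative times and $h=t-s$. The terms in (4.1) with $\alpha>\frac12$ are square-integrable. It remains to consider, for $i,j\ge1$,
$$\int_0^\infty g_i(h+v)g_j(v)\bigl(G^{ij}_{s-v}-G^{ij}_s\bigr)\,dv.$$
By (R), we have $\|G^{ij}_{\cdot-v}-G^{ij}\|_{L^2[0,1]}\le C(\omega)(v^\gamma\wedge1)$. Since $2d_1+\gamma>\frac12$ and $d_i+d_j<1$, there is $\gamma'\in[0,\gamma]$ with $\frac12<d_i+d_j+\gamma'<1$. By Minkowski's inequality, the $L^2(ds)$-norm of the integral is at most $C'(\omega)h^{d_i+d_j+\gamma'-1}$, which is square-integrable in $h$. $\square$

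Next, we introduce a weighted sum of autocovariances. Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $w_\varepsilon(h)=h^{-1/2}\eta(h/\varepsilon)$ for $h>0$, and $w_\varepsilon(h)=0$ otherwise. For $\phi\in C_c^\infty(0,1)$, define
$$\psi^\varepsilon_t=\int_0^tw_\varepsilon(t-s)\,dY_s,\qquad V_\varepsilon(\phi)=\int_0^1\phi(t)\psi^\varepsilon_t\,dY_t.\tag{4.3}$$
Both integrands are smooth, so these are pathwise Riemann–Stieltjes integrals. Put
$$\ell_\varepsilon=\log(1/\varepsilon),\qquad \mu_\alpha(\varepsilon)=\int_0^1h^{\alpha-1}w_\varepsilon(h)\,dh.$$
Then $\mu_\alpha(\varepsilon)\asymp\varepsilon^{\alpha-1/2}$ for $\alpha<\frac12$, and $\mu_{1/2}(\varepsilon)\sim\ell_\varepsilon$. The next two results are proved in Section 6.

**Proposition 4.2.** *Under (A), there is a finite random variable $\xi$ such that, as $\varepsilon\to0$,*
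$$V_\varepsilon(\phi)=\sum_{0<\alpha\le1/2}c_\alpha\mu_\alpha(\varepsilon)\int_0^1\phi(t)\Theta^\alpha_t\,dt+O_{\mathbb P}(\ell_\varepsilon^{1/2}),\tag{4.4}$$
$$\|\psi^\varepsilon\|_{L^2}=O_{\mathbb P}(\ell_\varepsilon^{1/2}),\qquad\mathbb P\bigl(\|\psi^\varepsilon\|_\infty\le\xi\ell_\varepsilon\bigr)\to1.\tag{4.5}$$

**Lemma 4.3.** *Assume (A), and let $f$ be a continuous Itô process with locally bounded coefficients. Then $\int_0^\cdot f\,dY$ is of the form (2.1), with coefficients $f\rho^j$ and a drift satisfying (A).*

Fix a countable set $\Phi\subset C_c^\infty(0,1)$ that is uniformly dense in $C_0(0,1)$.

*Proof of Theorem 3.2.* Choose $\varepsilon_n\to0$ so that the remainder in (4.4) is a.s. $o(\ell_{\varepsilon_n})$ for all $\phi\in\Phi$. The orders of growth of the $\mu_\alpha$ are strictly decreasing in $\alpha$ and are at least $\ell_\varepsilon$. Hence the numbers $\int\phi\Theta^\alpha dt$ can be recovered in increasing order of $\alpha$: subtract the terms already found from $V_{\varepsilon_n}(\phi)$, divide by $c_\alpha\mu_\alpha(\varepsilon_n)$ and pass to the limit. This defines a Borel function of the path and proves Part 1.

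Given two models, we can use the same sequence $\varepsilon_n$ and the union of their exponents, and hence the same Borel function. This proves the singularity in Part 2. The argument uses only (A) and the fact that the $\Theta^{\circ,\alpha}$ with $0<\alpha\le\frac12$ are deterministic.

For absolute continuity, put
$$K(t,s)=\sum_{j\ge1}g_j(t-s)\rho^j_s,\qquad s<t,\tag{4.6}$$
and define $K^\circ$ in the same way. Then $Y=\int a\,ds+Y^K$, $Y^\circ=Y^{K^\circ}$, and $R_K$ is given by (4.2). By Lemma 4.1, $\|R_K-R_{K^\circ}\|_2<\infty$ a.s. on $F$. Setting $\rho^1,\dots,\rho^k$ to zero after a localizing time gives (3.1) and changes nothing on an event of probability arbitrarily close to one. Theorem 3.1 now applies. $\square$

*Proof of Theorem 2.1. Part 1.* The singularity follows from the preceding proof with $Y^\circ=X$.

Suppose that $Y=M+A$, where $M$ is a continuous local martingale and $A$ is a continuous process of finite variation in the filtration of $Y$. Since $Y-X$ has zero quadratic variation, $[M]=\int|\rho^0|^2ds$. Write $dA=b_t\,dt+dA^{\mathrm s}$ for the pathwise Lebesgue decomposition. As $\psi^\varepsilon$ is smooth and adapted to the filtration of $Y$,
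$$V_\varepsilon(\phi)=\int\phi\psi^\varepsilon\,dM+\int\phi\psi^\varepsilon b\,dt+\int\phi\psi^\varepsilon\,dA^{\mathrm s}.$$
By (4.5) and Lenglart's inequality, the first term is $O_{\mathbb P}(\ell_\varepsilon^{1/2})$. For every $x>0$, the second is bounded by
$$\|\phi\|_\infty\Bigl(x\|\psi^\varepsilon\|_{L^2}+\|\psi^\varepsilon\|_\infty\int|b|\mathbf 1_{\{|b|>x\}}\,dt\Bigr),$$
so it is $o_{\mathbb P}(\ell_\varepsilon)$. Therefore,
$$\ell_\varepsilon^{-1}|V_\varepsilon(\phi)|\le\xi\int|\phi|\,|dA^{\mathrm s}|+o_{\mathbb P}(1).$$

Comparing with (4.4), we find that a.s., for all $\phi\in\Phi$,
$$\int\phi\Theta^\alpha\,dt=0\quad(0<\alpha<\tfrac12),\qquad c_{1/2}\Bigl|\int\phi\Theta^{1/2}\,dt\Bigr|\le\xi\int|\phi|\,|dA^{\mathrm s}|.$$
The first relation gives $\Theta^\alpha=0$ a.e. for $0<\alpha<\frac12$. By the second, the measure $|\Theta^{1/2}_t|\,dt$ is dominated by a singular measure, so it vanishes as well.

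*Part 2.* Enlarge $\mathcal F_0$ by the entire path of $U$. Then $(B,W')$ remains a Brownian motion, while $\sigma$ and $X'=\int\sigma'\cdot dU$ become $\mathcal F_0$-measurable. With $K$ from (4.6),
$$Y-X'=\int_0^\cdot a_s\,ds+Y^K,\qquad X-X'=Y^{K^\circ}\quad\text{for }K^\circ=0.$$
Again $R_K$ is given by (4.2), and Lemma 4.1 shows that $\|R_K\|_2<\infty$ a.s. on $\Omega_0$.

To obtain (3.1), localize $\rho^1,\dots,\rho^k$ as before and restrict to the $\mathcal F_0$-event that $n^{-1}\le\sigma\le n$. Theorem 3.1 then gives $\mathcal L_0(Y-X';\Omega_0)\ll\mathcal L_0(X-X')$. Adding $X'$ yields $\mathcal L(Y;\Omega_0)\ll\mathcal L(X)$.

Finally, absolutely continuous changes of measure preserve semimartingales. Thus $\mathcal L(Y)\ll\mathcal L(X)$ implies that $Y$ is a semimartingale, and Part 1 completes the equivalences.

*Part 3.* By Lemma 4.3, $\widehat Y$ is of the form (2.1) with coefficients $\rho^j/\sigma$. This replaces $\Theta^\alpha$ by $\Theta^\alpha/\sigma^2$ and leaves $\Omega_0$ unchanged. Assumption (V) holds with $U$ empty. Assumption (R) is preserved because $\sigma^{-2}$ is Hölder continuous of every order below $\frac12$. Now apply Parts 1 and 2. $\square$

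*Proof of Theorem 2.2. Part 1.* By Theorem 2.1, there is $(\omega,t)$ at which $\rho^1\ne0$ and $\Theta^\alpha=0$ for all $\alpha\in(0,\frac12]$. Let $x_1<\dots<x_p$ be those $d_j$, $j\ge1$, for which $\rho^j_t(\omega)\ne0$. Then $x_1=d_1$ and $p\le k$.

Suppose that $x_l\le\frac14$. The diagonal term in $\Theta^{2x_l}$ is positive. So there are indices $i,j$ with $d_i<x_l<d_j$, $d_i+d_j=2x_l$ and $G^{ij}\ne0$. In particular, $l<p$ and $x_{l+1}\le2x_l$.

It follows that $x_p>\frac14$. If $l$ is the first index with $x_l>\frac14$, then
$$\tfrac14<x_l\le2^{l-1}d_1\le2^{k-1}d_1,$$
which means $k\ge k(H_1)$. If $d_1=\frac14$, then $(1,1)$ is the only pair with $d_i+d_j=\frac12$. This would give $\Theta^{1/2}=|\rho^1|^2>0$, so $H_1\ne\frac34$.

*Part 2.* If $k=1$, Theorem 2.1 applies directly. Let $k\ge2$, so that $2^{k-1}d_1\le\frac12<2^kd_1$. For $j=2,\dots,k$, set
$$d_j=2^{j-1}d_1,\qquad p(j)=0,$$
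with one exception: if $2^{k-1}d_1=\frac12$, set $d_k=\frac12-d_1$ and $p(k)=1$. In that case $d_1\le\frac18$, because $d_1\ne\frac14$. In all cases,
$$d_1<\dots<d_k<\tfrac12,\qquad d_k>\tfrac14,\qquad d_{p(j)}+d_j=2d_{j-1}.$$

Define $\rho^j=v^j+e_{j+1}$ recursively, where $v^j\in\operatorname{span}(e_1,\dots,e_j)$ solves
$$v^j\cdot\rho^i=-\frac{|\rho^{j-1}|^2}{2\cos(\frac\pi2(d_j-d_i))}\,\mathbf 1_{\{i=p(j)\}},\qquad i=0,\dots,j-1.$$
This linear system is triangular with diagonal $\sigma,\rho,1,\dots,1$. Its solution is a polynomial in $\sigma^{\pm1}$ and $\rho^{\pm1}$, so (A), (R) and (V) hold.

The only nonzero off-diagonal entries of $G$ are $G^{p(j),j}=G^{j,p(j)}$. Their contribution to (2.2) cancels that of $G^{j-1,j-1}$. Hence only $\Theta^0$ and $\Theta^{2d_k}$ remain. Since $2d_k>\frac12$, Theorem 2.1 applies. $\square$

*Proof of Theorem 1.1.* The integral over $(-\infty,0]$ in (1.1) is absolutely continuous in $t$. Its derivative is $\mathcal F_0$-measurable with variance $Ct^{2H-2}$, so it is a.s. square-integrable. Thus (1.2) is of the form (2.1) with constant coefficients, and Theorem 2.2(1) shows that (1.3) is necessary.

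For constant $\sigma$ and $\rho$, the construction in Theorem 2.2(2) gives constant nonzero coefficients. If $k>k(H_1)$, add independent components with Hurst parameters close to $1$. Rescaling $[0,T]$ to $[0,1]$ multiplies each $\Theta^\alpha$ by a positive constant, so the same parameters work on every bounded interval.

The last claim follows from Theorem 2.1(2), since two Gaussian measures are either equivalent or singular. $\square$

*Proof of Corollary 3.3.* For $k=1$ and $\rho^0=e_1$, we have $\Theta^d=2\cos(\frac{\pi d}2)\,\rho\cdot e_1$ and $\Theta^{2d}=|\rho|^2$. The first claim follows from Theorem 2.1, since (R) is automatic for $d>\frac14$.

The Riemann–Liouville integral of order $d$ is a continuous injection of $C[0,1]$, so it preserves absolute continuity in both directions. By the stochastic Fubini theorem, it maps $N$ to $\mathcal I^dN$ and $\mathcal I^{-d}B$ to $B$. It replaces $a$ by its fractional integral, which again satisfies (A). The second claim therefore reduces to the first. $\square$

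## 5. Proof of Theorem 3.1

For a kernel $K$, let $[K]_-$ be its restriction to $\{s<t\}$. If $K,K'$ are predictable kernels and $\beta$ is a predictable process, a monotone class argument shows that $[K(K')^*]_-$ and $K\beta$ are predictable. Pathwise $L^2$-limits of predictable kernels or processes have predictable versions. We use these facts without further comment.

**Lemma 5.1.** *Let $K'$ be an $\mathcal F_0$-measurable kernel satisfying (3.1), and put $C=T_{K'}T_{K'}^*$. Let $\Psi_t$, $t\in[0,1]$, be predictable $\mathbb R^m$-valued processes such that*
$$S(t,t')=\langle C\mathbf 1_t,\mathbf 1_{t'}\rangle-\langle\Psi_t,\Psi_{t'}\rangle$$
*is a.s. positive semidefinite. Let $Y$ be a continuous process, and let $F$ be an event on which $S=0$ and $Y_t=\int_0^1\Psi_t\cdot dW$ a.s. for every $t$. Then $\mathcal L_0(Y;F)\le\mathcal L_0(Y^{K'})$.*

*Proof.* Fix $t_1,\dots,t_p$ and let $M_u=(\int_0^u\Psi_{t_i}\cdot dW)_{i\le p}$. Let $\mathbf C$ and $\mathbf S$ be the matrices with entries $\langle C\mathbf 1_{t_i},\mathbf 1_{t_j}\rangle$ and $S(t_i,t_j)$. Then $[M]_1=\mathbf C-\mathbf S$ is bounded. So for $x\in\mathbb R^p$, the process $\exp(\mathrm ix\cdot M_u+\frac12x^T[M]_ux)$ is a bounded martingale.

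Let $\zeta$ be a standard normal vector independent of $\mathcal F$, on an extension of the space. Then
$$\mathbb E\bigl[e^{\mathrm ix\cdot(M_1+\mathbf S^{1/2}\zeta)}\bigm|\mathcal F_0\bigr]=e^{-\frac12x^T\mathbf Cx}\,\mathbb E\bigl[e^{\mathrm ix\cdot M_1+\frac12x^T[M]_1x}\bigm|\mathcal F_0\bigr]=e^{-\frac12x^T\mathbf Cx}.$$
Thus $M_1+\mathbf S^{1/2}\zeta$ has the same conditional law as $(Y^{K'}_{t_i})_{i\le p}$, and it equals $(Y_{t_i})_{i\le p}$ on $F$. This proves the inequality for sets that depend on finitely many times. These sets form a generating algebra, so the monotone class theorem completes the proof. $\square$

**Lemma 5.2.** *Let $Y$ be as in Theorem 3.1. Let $K'$ be a predictable kernel such that $\|K-K'\|_2$ is bounded by a constant and $\sum_l\|(\sigma^{-1}K'_1)^l\|<\infty$. Then, for $\nu\in\mathbb N$, there are*

- *events $F_\nu$ with $\mathbb P(F_\nu)\to1$,*
- *probability measures $\mathbb Q_\nu\sim\mathbb P$ that agree with $\mathbb P$ on $\mathcal F_0$, and*
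- *$\mathbb Q_\nu$-Brownian motions $W^{(\nu)}$,*

*such that $Y_t=\int_0^1T_{K'}^*\mathbf 1_t\cdot dW^{(\nu)}$ a.s. on $F_\nu$ for every $t$.*

*Proof.* By the stochastic Fubini theorem,
$$Y_t=\int_0^t\beta_s\,ds+\int_0^1T_{K'}^*\mathbf 1_t\cdot dW,\qquad\beta_t=a_t+\int_0^t(K-K')(t,s)\cdot dW_s,$$
where $\beta$ is predictable and a.s. square-integrable. The same is true of
$$\theta=\sum_{l\ge0}(-\sigma^{-1}K_1')^l\sigma^{-1}\beta,$$
which solves $T_{K'}(\theta e_1)=\beta$. Put
$$\theta^\nu_t=\theta_t\mathbf 1_{\{\int_0^t\theta_s^2ds\le\nu\}},\qquad W^{(\nu)}=W+e_1\int_0^\cdot\theta^\nu_s\,ds,\qquad F_\nu=\Bigl\{\int_0^1\theta_s^2\,ds\le\nu\Bigr\}.$$
Novikov's condition holds for $\theta^\nu$, and Girsanov's theorem provides $\mathbb Q_\nu$. $\square$

We now prove Theorem 3.1. Let $r=1/(8\kappa)$ and $\Omega_*=\{\|R_K-R_{K^\circ}\|_2<\infty\}$.

### Step 1: Reduction to short blocks

Divide $[0,1]$ into $n$ blocks of equal length, where $n$ is so large that $\kappa n^{-\delta}/\delta\le r$. Let $K^n(t,s)=K(t,s)$ if $s$ and $t$ lie in the same block, and $K^n(t,s)=0$ otherwise. Define $K^{\circ n}$ similarly. By Young's convolution inequality,
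$$\|K^n\|\le r,\qquad\|K^{\circ n}\|\le r.$$
Since $\int_x^1\int_0^x(t-s)^{2\delta-2}\,ds\,dt<\infty$, the norms $\|K-K^n\|_2$ and $\|K^\circ-K^{\circ n}\|_2$ are bounded by a constant depending on $n$.

The predictable kernel $D=R_{K^n}-R_{K^{\circ n}}$ is block diagonal. If $s<t$ lie in a block $I$ with left endpoint $t_0$, then
$$|D-(R_K-R_{K^\circ})|(t,s)\le2\kappa^2\int_0^{t_0}(t-u)^{\delta-1}(s-u)^{\delta-1}du\lesssim(t-t_0)^{\delta-\frac12}(s-t_0)^{\delta-\frac12}$$
by the Cauchy–Schwarz inequality. The $L^2(I^2)$-norm of the right-hand side is $O(n^{-2\delta})$.

On $\Omega_*$, the norms $\|R_K-R_{K^\circ}\|_{L^2(I^2)}$ tend to zero uniformly over the blocks. Hence $\Omega_*$ is covered by the events
$$\Omega_n=\bigl\{\|D\|_{L^2(I^2)}\le4r^2\text{ for every block }I\bigr\}.$$
It suffices to prove $\mathcal L_0(Y;\Omega_n)\ll\mathcal L_0(Y^{K^\circ})$ for each fixed $n$.

### Step 2: A predictable correction

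In Steps 2 and 3, all operators act on a single block $I$. Define the predictable process
$$\chi_s=\mathbf 1\Bigl\{\int_{t_0}^s\int_ID(t,u)^2\,dt\,du\le(4r^2)^2\Bigr\},\qquad\bar\chi=1-\chi.$$
Then $\chi$ is the indicator of an initial segment of $I$, and $\chi\equiv1$ on $\Omega_n$. By monotone convergence, $\|D\chi\|_2\le4r^2$ for every $\omega$.

Consider the following equation for a real kernel $L$ supported on $\{s<t\}$:
$$L=-\Bigl(D\chi+\bigl[K^n_1L^*+L(K^n_1)^*+LL^*\bigr]_-\Bigr)\sigma^{-1}.\tag{5.1}$$
On the ball $\|L\|_2\le r$, the right-hand side has Hilbert–Schmidt norm at most $7\kappa r^2<r$. Its Lipschitz constant there is at most $4\kappa r=\frac12$. So the Picard iteration started at $0$ converges, for every $\omega$, to a solution with $\|L\|_2\le r$. Every iterate is predictable, and hence so is $L$.

Put $K'=K^n+Le_1$. Then $\|K'\|\le2r$, and (3.3) and (5.1) give
$$R_{K'}=R_{K^n}-D\chi=R_{K^{\circ n}}+D\bar\chi.\tag{5.2}$$

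### Step 3: Comparison of brackets

Let $T=T_{K'}$ and $C=T_{K^{\circ n}}T_{K^{\circ n}}^*$. We claim that
$$\Xi=C-T\chi T^*$$
is positive semidefinite for every $\omega$ and vanishes on $\Omega_n$.

By (5.2),
$$\Xi=T\bar\chi T^*-D\bar\chi-\bar\chi D^*,$$
which vanishes on $\Omega_n$. Since $T$ and $D$ are lower triangular, $\chi T\bar\chi=0$ and $\chi D\bar\chi=0$. Hence $\chi\Xi=0$, and by symmetry $\Xi=\bar\chi\Xi\bar\chi$.

It therefore suffices to test $\Xi$ on functions $f$ with $\chi f=0$. For these, $\chi T^*f=\chi(K')^*f$, so
$$\langle\Xi f,f\rangle=\|T_{K^{\circ n}}^*f\|_{L^2}^2-\|\chi(K')^*f\|_{L^2}^2\ge\bigl((7r)^2-(2r)^2\bigr)\|f\|_{L^2}^2\ge0.$$

### Step 4: Change of measure

Assemble $K'$, $T$ and $\chi$ over all blocks. Then $\|K-K'\|_2$ is bounded and $\|\sigma^{-1}K'_1\|\le\frac14$, so Lemma 5.2 applies. By the locality of stochastic integrals,
$$Y_t=\int_0^1\chi T^*\mathbf 1_t\cdot dW^{(\nu)}\qquad\text{a.s. on }\Omega_n\cap F_\nu.$$
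By Step 3, we may apply Lemma 5.1 under $\mathbb Q_\nu$, with $\Psi_t=\chi T^*\mathbf 1_t$ and the reference kernel $K^{\circ n}$. The dominating measure in that lemma is the same under $\mathbb Q_\nu$ and $\mathbb P$, because they agree on $\mathcal F_0$. Using $\mathbb Q_\nu\sim\mathbb P$ and letting $\nu\to\infty$, we obtain
$$\mathcal L_0(Y;\Omega_n)\ll\mathcal L_0(Y^{K^{\circ n}}).$$

It remains to remove the blocks from the reference process. By (3.1),
$$|(\sigma^{-1}K_1^\circ)^l(t,s)|\le\frac{(\kappa^2\Gamma(\delta))^l}{\Gamma(l\delta)}(t-s)^{l\delta-1},\qquad l\ge1,$$
so the operator norms of these kernels are summable. Apply Lemma 5.2 to $Y^{K^{\circ n}}$ with $K'=K^\circ$, and then Lemma 5.1 with $\Psi_t=T_{K^\circ}^*\mathbf 1_t$. This gives $\mathcal L_0(Y^{K^{\circ n}})\ll\mathcal L_0(Y^{K^\circ})$ and completes the proof. $\square$

## 6. Proof of Proposition 4.2 and Lemma 4.3

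*Proof of Proposition 4.2.* By localization, assume that $\|a\|_{L^2}$ and all $\rho^j$ are bounded. We prove (4.5) with a constant $\xi$. In general, $\xi$ is then the constant belonging to the first localizing event that occurs.

Let $\mathcal J_0$ be the identity, and let $\mathcal J_jf(s)=\int_s^1g_j(t-s)f(t)\,dt$ for $j\ge1$. These operators are bounded on $L^2$ and on $C[0,1]$. For $f\in C^1$, integration by parts and the stochastic Fubini theorem give
$$\int_0^1f\,dZ^j=\int_0^1\mathcal J_jf\,dN^j.\tag{6.1}$$
Hence $\int f\,dY$ is the sum of a term bounded by $C\|f\|_{L^2}$ and the terminal value of a continuous martingale with bracket at most $C\|f\|_{L^2}^2$.

Since $\int_0^1w_\varepsilon^2\le\ell_\varepsilon$, we get $\mathbb E[(\psi^\varepsilon_t)^2]\lesssim\ell_\varepsilon$. For a sufficiently large constant $C'$, the exponential martingale inequality gives $\mathbb P(|\psi^\varepsilon_t|>C'\ell_\varepsilon)\le2\varepsilon^3$ for all $t$ and small $\varepsilon$. Also,
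$$|\partial_t\psi^\varepsilon_t|=\Bigl|\int_0^tw_\varepsilon''(t-s)Y_s\,ds\Bigr|\lesssim\varepsilon^{-3/2}\|Y\|_\infty.$$
A union bound over a grid of mesh $\varepsilon^2$ now proves (4.5).

For (4.4), write
$$V_\varepsilon(\phi)=\iint q(t,s)\,dY_s\,dY_t,\qquad q(t,s)=\phi(t)w_\varepsilon(t-s).$$
The function $q$ is smooth, and $\|q\|_2\lesssim\ell_\varepsilon^{1/2}$. By (6.1) and the Cauchy–Schwarz inequality, all terms involving the drift are $O_{\mathbb P}(\|q\|_2)$.

For the other terms, let $q_{ij}=(\mathcal J_i\otimes\mathcal J_j)q$. Then
$$\begin{aligned}\iint q(t,s)\,dZ^j_s\,dZ^i_t={}&\int_0^1q_{ij}(u,u)G^{ij}_u\,du+\int_0^1\!\!\int_0^uq_{ij}(u,v)\,dN^j_v\,dN^i_u\\&+\int_0^1\!\!\int_0^vq_{ij}(u,v)\,dN^i_u\,dN^j_v.\end{aligned}\tag{6.2}$$
For product functions $q$, this follows from (6.1) and Itô's product formula. It extends to smooth $q$ by polynomial approximation in $C^2$. Both iterated Itô integrals have second moment $\lesssim\|q_{ij}\|_2^2\lesssim\ell_\varepsilon$.

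It remains to evaluate the first term in (6.2). Extend $\phi$ by zero. Then $q_{0j}(u,u)=0$ for all $j\ge0$, while for $i,j\ge1$,
$$\begin{aligned}q_{i0}(u,u)&=\int_0^1w_\varepsilon(h)g_i(h)\phi(u+h)\,dh,\\ q_{ij}(u,u)&=\int_0^1w_\varepsilon(h)\int_0^\infty g_i(h+v)g_j(v)\phi(u+h+v)\,dv\,dh.\end{aligned}$$
Replacing the argument of $\phi$ by $u$ causes a bounded error. Indeed, $w_\varepsilon(h)\le h^{-1/2}$, $hg_i(h)\lesssim1$, and, uniformly in $h\le1$,
$$\int_0^\infty g_i(h+v)g_j(v)\bigl((h+v)\wedge1\bigr)\,dv\lesssim\int_0^1v^{d_j-1}dv+\int_1^\infty v^{d_i+d_j-2}dv<\infty.$$
By (4.1), we conclude that
$$\sum_{i,j}\int_0^1q_{ij}(u,u)G^{ij}_u\,du=\sum_{\alpha>0}c_\alpha\mu_\alpha(\varepsilon)\int_0^1\phi(u)\Theta^\alpha_u\,du+O(1).$$
Since $\mu_\alpha(\varepsilon)$ is bounded for $\alpha>\frac12$, this proves (4.4). $\square$

*Proof of Lemma 4.3.* Only the fractional components require an argument. Fix $j\ge1$ and omit it from the notation. By localization, assume that $\rho$, $f$ and the coefficients of $f$ are bounded. Let $g_\varepsilon(u)=g(u+\varepsilon)$ and
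$$\zeta^\varepsilon(t,u)=\int_0^ug_\varepsilon(t-s)\,dN_s,\qquad Z^\varepsilon_t=\int_0^t\zeta^\varepsilon(u,u)\,du.$$
Define $\widehat Z$ and $\widehat Z^\varepsilon$ like $Z$ and $Z^\varepsilon$, with $f\rho$ in place of $\rho$.

Fix $1<p<1/(1-d)$. By Young's convolution inequality and the Burkholder–Davis–Gundy inequality, every $L^q(\mathbb P)$-norm of the increment of $Z-Z^\varepsilon$ over $[s,t]$ is
$$\lesssim\|g-g_\varepsilon\|_{L^p(0,1)}\,(t-s)^{\frac32-\frac1p}.$$
Kolmogorov's criterion gives $Z^\varepsilon\to Z$ in probability, in a Hölder norm of order greater than $\frac12$. Likewise, $\widehat Z^\varepsilon\to\widehat Z$. Since $f$ is Hölder continuous of every order below $\frac12$, the Young integral $\int f\,dZ$ exists and is the limit of $\int f\,dZ^\varepsilon$.

Itô's product formula, applied to $u\mapsto f_u\zeta^\varepsilon(t,u)$, shows that $\int_0^\cdot f\,dZ^\varepsilon-\widehat Z^\varepsilon=\int_0^\cdot b^\varepsilon_t\,dt$, where
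$$b^\varepsilon_t=\int_0^t\zeta^\varepsilon(t,u)\,df_u+\int_0^tg_\varepsilon(t-u)\,d[f,N]_u.$$
Uniformly in $t$,
$$\mathbb E\bigl[|b^\varepsilon_t-b^{\varepsilon'}_t|^2\bigr]\lesssim\int_0^1v\,|g_\varepsilon(v)-g_{\varepsilon'}(v)|^2\,dv+\|g_\varepsilon-g_{\varepsilon'}\|_{L^1(0,1)}^2.$$
The right-hand side tends to zero as $\varepsilon,\varepsilon'\to0$, because $vg(v)^2$ and $g(v)$ are integrable on $(0,1)$. So $b^\varepsilon$ converges in $L^2(\Omega\times[0,1])$ to a predictable process $b$, and $\int f\,dZ=\widehat Z+\int b\,dt$. $\square$
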